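\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{fact}{Observation}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{defn}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Us}{\mathbb{U}}

\title{Private Preferences and the Fragility of Indifference:\\ An Elementary Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Barton (2026) says that an agent with suitably private preferences does not act on payoff-irrelevant information. Its probabilistic and topological halves were deduced from two theorems on the differentiability of convex functions. I derive both from a one-line inequality, using no derivatives, convexity or compactness, and no outside result but Fubini's theorem. The topological half (a separable Banach space of utilities) and the finite case of the probabilistic half (a payoff vector with a density) are proved for all mechanisms. The finite-dimensional case is proved for all pure mechanisms, and for random mechanisms under which distinct actions have distinct expected attributes. An example shows that this case is false for unrestricted random mechanisms.
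\end{abstract}

An agent who does not care about a piece of information can act on it only when they are indifferent between actions. A designer who knows the agent's preferences can often arrange such indifference. Barton (2026, Theorem 1) argues that this power is lost when preferences are slightly private, in the manner of Harsanyi (1973), and draws consequences for communication and repeated games.

That theorem makes two claims. The first is that incentive compatible strategies ignore the state if the utility is \emph{prevalent}: roughly, if the weights $\lambda$ that the agent puts on a vector $v$ of attributes identifying the outcome are drawn from a density. The second is that, for a fixed mechanism, the utilities that permit any other behaviour form a meagre set, provided the space of utilities is a separable Banach space. In this paper both are traced to one remark:
\begin{quote}
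\textbf{Ties break once.} Suppose the best action delivering at most $p$ units of some attribute is tied with the best action delivering at least $q>p$ units. Then every increase in the agent's taste for that attribute breaks the tie.
\end{quote}
The utilities with such a tie therefore occupy at most one point on each line in the direction of that attribute. Countably many attributes and rational pairs $p<q$ account for all the ties that concern us.

One case of the first claim cannot be proved as printed, because lotteries can hide the difference between actions:

\begin{ex}[Lotteries Preserving Indifference]\label{ex:lot}
The agent observes a state $s\in[0,1]$, takes an action $a\in[0,1]$, and receives a consequence $c\in[-1,1]$. Their utility is
$$
u(a,c)=\lambda_1c+\lambda_2(a-c^2),
$$
where $\lambda$ is private and has a density on $\R^2$. The attribute map $v(a,c)=(c,a-c^2)$ is injective, so this utility is prevalent. Let the designer answer $a$ with $c=\pm\sqrt a$, choosing the sign by a fair coin. Every action then gives every type expected utility $0$, so the fully revealing strategy $a=s$ is incentive compatible.\footnote{Barton restricts to pure mechanisms in the finite-dimensional part of his Proposition 2(b), but not in his Theorem 1. The proof of that theorem shows that the \emph{expectation} of $v$ is unique at the optimum. That conclusion is correct, and is proved below for every mechanism.}
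\end{ex}

In summary, this paper proves:
\begin{enumerate}
\item With a prevalent utility and any mechanism, the best responses of almost every type share the same expected attributes. Incentive compatible strategies are thus uninformative whenever expected attributes identify the action. This holds for every mechanism in the finite case, and for every pure mechanism in the finite-dimensional case.
\item If the continuous utilities form a separable Banach space then, for any mechanism, those with several best responses form a meagre set.
\end{enumerate}
Section \ref{sec:interp} shows that the effect in Example \ref{ex:lot} is the only way the printed statement can fail.

\subsubsection*{Related Literature}

The principle that irrelevant information is ignored comes from Matsushima (1991). Bhaskar, Mailath and Morris (2009) and Diehl and Kuzmics (2021) derive versions of it from private preferences in particular classes of games. The model and general statement used here are Barton's. His proof views best responses as subgradients of a convex value function. It then cites the almost everywhere differentiability of convex functions (Rockafellar 1970, Theorem 25.5) for the first claim, and their generic G\^ateaux differentiability (due to Mazur 1933) for the second.

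The same uniqueness question arises in ergodic optimization. I take the use of a countable dense family of test directions from Jenkinson (2006) and Morris (2021). Morris also works one line at a time, using almost everywhere differentiability and a compactness argument that identifies the one-sided derivatives. Jenkinson, Li, Liao and Zhang (2025) shorten and strengthen these results by citing theorems of Fort, Zaj\'i\v{c}ek and Christensen.

The idea of comparing two restricted optima as one parameter moves is not mine. It is the standard proof of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), where the choice set is finite and attributes take the values $0$ and $1$. The two arguments closest to the present one also use it. Cox (2020) compares optimal values over small neighbourhoods in a manifold, for smooth but possibly non-linear perturbations, and passes from local to global by compact coverings. Jenkinson et al.\ (2025, Theorem 5, credited there to a referee) treat Lipschitz functions on a compact space. They compare suprema over two Wasserstein balls, find a direction in which the difference is strictly monotone, and show that its zero set is a Lipschitz graph.

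Both of these arguments first choose two small sets and then find a perturbation that separates them. The simplification here is to choose the perturbation first and let it define the two sets, as in the isolation lemma, with two rational levels in place of $0$ and $1$. Separation then holds by definition. There is no need to topologize the set of lotteries, localize, differentiate or construct a graph, and the same sets serve for both measure and category.

\section{Base Model}

Actions $\A$ and consequences $\Cs$ are metric spaces, and $S$ is an arbitrary set of states.\footnote{The metric is used only to supply continuous functions that separate actions.} The designer commits to a \textbf{mechanism} $\hat c:\A\to\Delta\Cs$, which is \textbf{pure} if each $\hat c(a)$ is a point mass. The mechanism is fixed throughout and need not be continuous. For a function $f$ on $\A\times\Cs$, write
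$$
f[a]:=\int f(a,c)\,\hat c(a)(dc)
$$
for its expectation when the agent takes action $a$. Call $f$ a \textbf{payoff} if these expectations exist and are finite. Payoffs form a vector space, and $f[a]$ is linear in $f$. A \textbf{best response} for $f$ is a maximizer of $a\mapsto f[a]$. We do not assume that one exists.

The agent has a private type $\omega\in\Omega$ with law $\mathbb P$. Their utility $u(\cdot\,|\,\omega)$ is a payoff that does not depend on the state, and it lies in the space $\Us$ of continuous real functions on $\A\times\Cs$. A strategy $\hat a:S\times\Omega\to\Delta\A$ is \textbf{incentive compatible} (or rationalizable) if each $\hat a(s\,|\,\omega)$ is concentrated on the best responses for $u(\cdot\,|\,\omega)$. It is \textbf{uninformative} if, for almost every $\omega$, the lottery $\hat a(s\,|\,\omega)$ is the same in all states $s$, and \textbf{informative} otherwise.

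\section{Breaking Indifference}

\subsection{Fragility}

A type with a single best response must play it in every state. This gives:

\begin{fact}
If almost every type has at most one best response, then every incentive compatible strategy is uninformative.
\end{fact}

The privacy condition concerns utilities of the form
\begin{equation}\label{eq:form}
u(\cdot\,|\,\omega)=\tilde u(\cdot\,|\,\omega)+\sum_{i=1}^n\lambda_i(\omega)\,v_i(\cdot\,|\,\omega),
\qquad\text{where $\lambda$ has a density given $(\tilde u,v)$.}
\end{equation}
Here $\tilde u$ and the \textbf{attributes} $v_i$ are payoffs.\footnote{This is no extra assumption. Given $(\tilde u,v)$, the $\lambda$ for which $\tilde u+\lambda\cdot v$ is a payoff form an affine subspace of $\R^n$. It carries a density, so it is all of $\R^n$.} As in Barton (2026), sets of types whose probability is at issue are taken to be measurable, so such a set is null once it is null conditional on almost every $(\tilde u,v)$.

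\begin{defn}[Barton 2026]\label{def:prev}
The utility is \textbf{prevalent} in either of two cases:
\begin{itemize}
\item (finite case) $\A\times\Cs$ is finite and $u$ has a density on $\R^{\A\times\Cs}$;
\item (finite-dimensional case) $\A\times\Cs\subseteq\R^n$ and $u$ has the form \eqref{eq:form}, with $v(\cdot\,|\,\omega)$ injective for every $\omega$.
\end{itemize}
\end{defn}

The finite case also has the form \eqref{eq:form}: take $\tilde u=0$, and let the $v_i$ be the indicators of the points of $\A\times\Cs$.

\begin{thm}\label{thm:main}
Fix any mechanism $\hat c$.
\begin{enumerate}[label=(\alph*)]
\item Let $u$ be prevalent, or more generally of the form \eqref{eq:form}. For almost every type, all best responses $a$ have the same vector $v[a]$. Hence every incentive compatible strategy is uninformative if $a\mapsto v[a]$ is almost surely injective. This proviso always holds in the finite case, and holds in the finite-dimensional case when $\hat c$ is pure.
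\item Let $\Us$ be a separable Banach space under the supremum norm.\footnote{Barton does not name the norm. Up to constants, the proof below works for any norm with $\sup_a|f[a]|\le K\|f\|$ for some $K$. This is equivalent to continuity of the value function $f\mapsto\sup_a f[a]$, on which his proof also relies.} There is a meagre set $U'\subseteq\Us$ outside which every utility has at most one best response. Hence an informative strategy is incentive compatible only if $\mathbb P[u\in U']>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Given a payoff $h$ and rationals $p<q$, define for each payoff $f$
$$
L(f):=\sup\{f[a]:h[a]\le p\},\qquad H(f):=\sup\{f[a]:h[a]\ge q\},
$$
and let $T(h,p,q)$ be the set of $f$ for which $L(f)$ and $H(f)$ are finite and equal.

If $f$ has best responses $a,b$ with $h[a]<h[b]$, then $f\in T(h,p,q)$ for any rationals $p<q$ between these two numbers, since both suprema equal the maximum. On the other hand, if $f\in T(h,p,q)$ and $t>0$, then
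\begin{equation}\label{eq:key}
L(f+th)\;\le\;L(f)+tp\;<\;H(f)+tq\;\le\;H(f+th).
\end{equation}
So $T(h,p,q)$ \emph{meets each line in the direction $h$ at most once}.

\medskip
(a) Condition on $(\tilde u,v)$, and consider the countably many sets
$$
\{\lambda\in\R^n:\tilde u+\lambda\cdot v\in T(v_i,p,q)\}.
$$
Each is Borel, because $L$ and $H$ are suprema of affine functions of $\lambda$ and so are lower semicontinuous. Each meets every line parallel to the $i$th axis at most once, so it is Lebesgue null by Fubini's theorem. Since $\lambda$ has a density, it almost surely avoids them all, and then no two best responses differ in any $v_i[\cdot]$.

If $a\mapsto v[a]$ is injective, there is thus at most one best response and the Observation applies. In the finite case $v[a]$ is the law of the pair $(a,c)$, which determines $a$. For a pure mechanism $v[a]=v(a,\hat c(a))$, which determines $a$ when $v$ is injective.

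\medskip
(b) Let $D$ be a countable dense subset of $\Us$, and let $U'$ be the union of the countably many sets $\Us\cap T(h,p,q)$ with $h\in D$. Each is closed, because $L$ and $H$ are $1$-Lipschitz on $\Us$ (unless one is a supremum over no actions, in which case the set is empty). Each has empty interior by \eqref{eq:key}. So $U'$ is meagre.

Suppose $f\in\Us$ has best responses $a\ne b$. The set $\{h\in\Us:h[a]<h[b]\}$ is open, and it contains the function $(a',c)\mapsto\min\{1,d(a,a')\}$. It therefore meets $D$, so $f\in U'$. The last claim follows from the Observation.
\end{proof}

The first conclusion of (a) does not need $v$ to be injective. It therefore also covers uncertainty about only part of the agent's preference, the subject of Barton's Proposition 2:

\begin{prop}
Let $u$ have the form \eqref{eq:form}, and let $\hat a$ be incentive compatible.
\begin{enumerate}[label=(\alph*)]
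\item If $\A=\A_0\times\A_1$ and $v$ is an injective function of $a_0$ alone, then almost every type chooses the same $a_0$ in all states.
\item Suppose either that $\Cs$ is finite and the $v_i$ are the indicators of the consequences, or that $\hat c$ is pure and $v$ is an injective function of $c$ alone. Then almost every type receives the same lottery over consequences in all states.
\end{enumerate}
\end{prop}

\begin{proof}
In the three cases $v[a]$ equals $v(a_0)$, $\hat c(a)$ and $v(\hat c(a))$ respectively. Apply Theorem \ref{thm:main}(a).
\end{proof}

\subsection{Interpreting the Result}\label{sec:interp}

\subsubsection*{The Indifference that Survives}

Given $(\tilde u,v)$, call two distinct actions \textbf{duplicates} if $\tilde u[a]=\tilde u[b]$ and $v[a]=v[b]$, that is, if they are equally good for every $\lambda$. Two best responses with the same $v[\cdot]$ also have the same $\tilde u[\cdot]$, since their utilities agree. Conversely, a duplicate of a best response is a best response. By Theorem \ref{thm:main}(a), for any utility of the form \eqref{eq:form} and any mechanism:
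\begin{quote}
Outside a null set, a type has several best responses if and only if it has a best response with a duplicate.
\end{quote}
Such a type can signal the state at no cost by switching between the two. In Example \ref{ex:lot} all actions are duplicates of one another. Theorem \ref{thm:main}(a) thus gives almost sure uniqueness in every instance of Definition \ref{def:prev} in which it is true.

\subsubsection*{What the Argument Uses}

The density of $\lambda$ enters only to show that $\lambda_i$ misses a single value when everything else is held fixed. It would be enough for each $\lambda_i$ to be atomless conditional on $\tilde u$, $v$ and the other weights.

The argument also reproves the convex analysis that it replaces. Given a convex function $g:\R^n\to\R$, let the actions be the pairs $(\alpha,\beta)$ with $\alpha+\beta\cdot\lambda\le g(\lambda)$ for all $\lambda$. Take a single consequence, $\tilde u=\alpha$ and $v=\beta$. Every subgradient of $g$ at $\lambda$ is the slope of a best response. Taking $\lambda$ Gaussian, Theorem \ref{thm:main}(a) shows that $g$ has at most one subgradient at Lebesgue almost every point, which is the fact the original proof draws from Rockafellar.

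\end{document}
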